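# Learning Anisotropic Tails by Stochastic Gradient Descent: A Sharp Threshold at Tail Parameter 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Anisotropic tail-adaptive flows (ATAF) can represent a target that is fat-tailed in one direction and Gaussian in another. Their tail parameters are meant to be learned together with the flow weights. We ask whether stochastic gradient descent (SGD) on the ELBO can do this, and find a sharp threshold at tail parameter $3/2$. For a class of flows that includes affine and neural autoregressive layers, SGD almost surely cannot converge to a tail parameter below $3/2$. This holds for every initialization, every fixed batch size, and every non-summable step size schedule decreasing to zero. For an affine layer we prove a matching local convergence theorem between $3/2$ and $2$, even though the ELBO equals $-\infty$ along the trajectory. We also prove that winsorizing the gradient at a slowly growing level removes the threshold for that layer.

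## 1 Introduction

A normalizing flow transports a simple base distribution through a learnable bijection. Lipschitz flows cannot create fat tails, so Jaini et al. (2020) proposed a Student-t base with learnable degrees of freedom. Liang, Hodgkinson and Mahoney (2022) gave each coordinate its own tail parameter and used the resulting family, ATAF, for variational inference (VI). Their opening example is the product of a Cauchy and a Gaussian distribution, which ATAF represents exactly.

Whether training can find this representation is a separate question, and anisotropy makes it delicate. A gradient step leaks a small multiple of the fat-tailed base coordinate into the Gaussian direction of the target, where it is penalized quadratically. If that coordinate has tail parameter $\nu\le 2$, any such leak makes the ELBO equal to $-\infty$, and the gradient estimator has no mean. One might therefore expect training to fail at $\nu=2$, or already at $\nu=4$, where the estimator loses its variance.

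We show that the threshold is $3/2$. With step size $\eta$, SGD started at the exact solution stays near it for about $\eta^{-\chi(\nu)}$ steps (Corollary 3.6), where

$$\chi(\nu)=\max\{\nu/2,\ \nu-1/2\},\qquad 0<\nu<2 .$$

Ordinary gradient drift needs about $\eta^{-1}$ steps to act, and the two scales cross at $\nu=3/2$. Below this value convergence is impossible (Theorem 3.3 and Corollary 3.4). Above it, suitable schedules converge (Theorem 3.5). Liang et al. suggest winsorization in their appendix as a possible way to stabilize training. We prove that, for an affine layer, it gives convergence at every tail parameter (Theorem 3.8).

### Related Work

**Fat tails in flows.** The closest work is by Hickling and Prangle (2024). They argue that fat-tailed bases make flows hard to optimize, and support this with experiments. We prove a sharp form of that claim for SGD in VI. Laszkiewicz et al. (2022) avoid leakage by separating light and heavy coordinates, which must then be identified in advance.

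**Convergence of black-box VI.** The guarantees of Domke et al. (2023) and Kim et al. (2023) rest on second moments of the gradient. Kim et al. (2025) allow a fixed Student-t base with finite kurtosis, that is, $\nu>4$. We know of no earlier convergence or impossibility theorem for a learned tail parameter below $2$.

**Heavy tails in SGD.** Wang et al. (2021), Blanchet et al. (2024) and Li et al. (2026) analyze gradients that have a mean but infinite variance. Hodgkinson and Mahoney (2021) and Gürbüzbalaban et al. (2021) explain heavy-tailed iterates through the random recursions of Kesten (1973). We use the same mechanism, with a multiplier that has no mean and whose law is itself being trained. Clipping is a standard remedy for heavy-tailed gradients (Zhang et al., 2020), and its bias can be controlled through symmetry of the noise (Jakovetić et al., 2023). Grohs and Nobile (2026) study moment thresholds and clipping in variational Monte Carlo.

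## 2 Stochastic gradients for fat-tailed variational inference

### 2.1 Training a tail-adaptive flow

Let $t_\nu$ be the Student-t law, with density $p_\nu$, and put $t_\infty=\mathcal N(0,1)$. An ATAF is the law $q_\theta$ of $Y=f_\theta(X)$, where the $X_i\sim t_{\nu_i}$ are independent. The vector $\theta$ contains $\nu=\nu_1$, the flow weights, and any other $\nu_i$ that are trained.

We reparameterize through quantiles, as in Figurnov et al. (2018). The noise $\xi=(U,S,\zeta)$ has independent components: $U$ is uniform on $(0,1)$, $S$ is a fair sign, and $\zeta$ generates $X_2,\dots,X_d$. We set $X_1=SQ$, where $Q=Q_\nu(U)$ and $\mathbb P(|t_\nu|>Q_\nu(u))=u$. The one-sample negative ELBO and its total derivative are

$$\ell(\theta,\xi)=\log q_\theta(Y)-\log\pi(Y),\qquad g(\theta,\xi)=\nabla_\theta\ell(\theta,\xi).$$

**Definition 2.1.** SGD with batch size $b$ and deterministic step sizes $\eta_t$ is the recursion

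$$\theta_{t+1}=\theta_t-\frac{\eta_t}{b}\sum_{i=1}^b g(\theta_t,\xi_{t,i}),\tag{1}$$

with independent copies $\xi_{t,i}$ of $\xi$. A run that leaves the parameter domain is stopped and remains outside it.

### 2.2 Tail-anisotropic targets

Write $y=(y_1,y^\perp)\in\mathbb R\times\mathbb R^{d-1}$ with $d\ge2$. The target $\pi$ is

$$y_1\sim t_{\nu_*},\qquad y^\perp\mid y_1\sim\mathcal N(\beta y_1,I).\tag{2}$$

In two dimensions, $\beta=0$ and $\nu_*=1$ gives the example of Liang et al. Taking $\beta=1$ gives the bivariate case of the benchmark of Hickling and Prangle.

**Definition 2.2.** The *affine model* has $d=2$, $\beta=0$, $X_2\sim\mathcal N(0,1)$ and

$$Y_1=\mu_1+e^{\sigma_1}X_1,\qquad Y_2=\mu_2+aX_1+e^{\sigma_2}X_2 .\tag{3}$$

Its parameter is $\theta=(a,\phi)$, with $\phi=(\nu,\mu_1,\sigma_1,\mu_2,\sigma_2)$. The exact solution is $\theta_*=(0,\phi_*)$, where $\phi_*=(\nu_*,0,0,0,0)$. We put $F(\phi)=\mathrm{KL}(q_{(0,\phi)}\|\pi)$.

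For $b=1$, the leakage coefficient $a$ evolves by

$$a_{t+1}=(1-\eta_tX_1^2)\,a_t-\eta_tX_1(\mu_2+e^{\sigma_2}X_2).\tag{4}$$

This recursion gives the intuition for $\chi$. A draw with $\eta X_1^2\approx1$ arrives every $\eta^{-\nu/2}$ steps and moves $a$ by about $\sqrt\eta$. Later draws of that size shrink or amplify $a$. For $\nu>1$ they make $|a|^{\nu-1}$ nearly a martingale, so $a$ grows to order one with probability about $\eta^{(\nu-1)/2}$.

## 3 Tail parameters reachable by SGD

All proofs are in Appendix A. Put $\Lambda=1+\log(1/U)$. For a function $h$ of $\theta$ on a ball, let $\|h\|$ be the largest of $\sup|h|$, $\sup|\nabla h|$ and the Lipschitz constant of $\nabla h$.

**Assumption 3.1.** We call $\theta_\circ$ *regular* if its tail parameter satisfies $\nu_\circ<2$ and, on a closed ball around $\theta_\circ$,

$$Y^\perp-\beta Y_1=QA_S(\theta)+B(\theta,\xi),\qquad \ell=\tfrac12|Y^\perp-\beta Y_1|^2+\ell_0(\theta,\xi),$$

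with the following properties.

1. The slopes $A_\pm$ are smooth and do not depend on $\nu$. The Jacobian $J$ of $A=(A_+,A_-)$ has constant positive rank, and $|J^\top A|\ge c|A|$ for some $c>0$.
2. We have $\|B\|\le M$ and $\|\ell_0\|\le M^2$, where $M=\Lambda^m\Gamma(\zeta)$ for some $m\ge0$, $\Gamma\ge1$, and $\mathbb E\Gamma^r<\infty$ for some $r>\nu_\circ$.
3. Given $(U,S)$, the vector $B$ has a density bounded by a constant.

Thus the flow is asymptotically linear in its heaviest input, and training can change the slopes. We assume neither identifiability nor that the family contains $\pi$. Section 4 verifies the assumption for concrete layers.

### 3.1 Instability below 3/2

The basic estimate shows that small step sizes still produce very long steps.

**Proposition 3.2 (Long steps).** *Let $\theta_\circ$ be regular and $\delta>0$. There is a neighbourhood of $\theta_\circ$ such that the following holds for all small $\eta$. If SGD starts there and uses step sizes in $[\eta/2,\eta]$, then with probability at least $\eta^{(\nu_\circ-1)_+/2+\delta}$, one of its first $\eta^{-\nu_\circ/2-\delta}$ steps has length at least $\log(1/\eta)$.*

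**Theorem 3.3 (Escape from compact sets).** *Let $\Theta$ be a compact set of regular points, let $\bar\nu=\max_\Theta\nu$, and let $p>\chi(\bar\nu)$.*

*(a) If $\eta_t\downarrow0$ and $\sum_t\eta_t^p=\infty$, then almost surely $\theta_t\notin\Theta$ for infinitely many $t$.*

*(b) For every small enough constant step size $\eta$, the mean exit time from $\Theta$ is at most $\eta^{-p}$.*

Since $\chi(\nu)<1$ exactly when $\nu<3/2$, part (a) then covers every non-summable schedule decreasing to zero.

**Corollary 3.4 (The barrier).** *Let $\eta_t\downarrow0$ and $\sum_t\eta_t=\infty$. For any initialization and batch size, the probability that SGD converges to a regular point with $\nu<3/2$ is zero. In the affine model with $\nu_*<3/2$, almost surely $q_{\theta_t}$ does not converge weakly to $\pi$.*

### 3.2 Convergence above 3/2

The affine model shows that neither the exponent $\chi$ nor the constant $3/2$ can be improved.

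**Theorem 3.5 (Stability).** *In the affine model, let $1<\nu_*<2$ and $0<p<\nu_*-1/2$. For every small $\delta>0$ there are $C,c>0$ with the following property. Let $\eta_t$ be constant, or equal to $(t+t_0)^{-\gamma}$ with $0<\gamma\le1$. If $\eta_0$ is small and $|a_0|\le\sqrt{\eta_0}$, then for every $n$,*

$$\mathbb P\Big(\max_{t\le n}|\theta_t-\theta_*|>2\delta\Big)\le C\Big(|\phi_0-\phi_*|^2+\eta_0^{c}+\sum_{t<n}\eta_t^p\Big).$$

*If $\sum_t\eta_t^p<\infty$, the right side with $n=\infty$ also bounds $\mathbb P(\theta_t\not\to\theta_*)$.*

For $3/2<\nu_*<2$ the critical schedule exponent is therefore

$$\gamma_c=\frac{1}{\nu_*-1/2}\in(2/3,1).$$

If $\gamma<\gamma_c$, convergence to $\theta_*$ has probability zero. If $\gamma_c<\gamma\le1$, its probability tends to one as $t_0\to\infty$ and $\phi_0\to\phi_*$. By (4), $a_t\ne0$ almost surely for $t\geq1$. Hence the convergent runs approach $\pi$ in total variation through distributions whose ELBO is $-\infty$.

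**Corollary 3.6 (Lifetime of the exact solution).** *In the affine model with $0<\nu_*<2$, start SGD at $\theta_*$ with constant step size $\eta$. For every $\epsilon>0$ and every small enough ball around $\theta_*$, the exit time $\tau$ satisfies*

$$\mathbb P\big(\eta^{-\chi(\nu_*)+\epsilon}\le\tau\le\eta^{-\chi(\nu_*)-\epsilon}\big)\to1\qquad\text{as }\eta\to0 .$$

### 3.3 Winsorized training

**Definition 3.7.** *Winsorized SGD* is (1) with each coordinate of each $g(\theta_t,\xi_{t,i})$ clipped to $[-\lambda_t,\lambda_t]$, where $\lambda_t=\log(1/\eta_t)$.

This rule uses no knowledge of the tails. Let $F_\infty>0$ be the infimum of $\mathrm{KL}(q\|t_{\nu_*})$ over Gaussian $q$. The next result applies to any diagonal initialization that improves on the best Gaussian approximation.

**Theorem 3.8 (Convergence at every tail parameter).** *In the affine model, let $0<\nu_*<\infty$ and $\eta_t=(t+t_0)^{-\gamma}$ with $1/2<\gamma\le1$. Fix $\phi_0$ with $F(\phi_0)<F_\infty$, and let $|a_0|\le\sqrt{\eta_0}$. Then winsorized SGD converges to $\theta_*$ with probability tending to one as $t_0\to\infty$.*

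## 4 Examples

Put $R=U^{-1/\nu}$. By Lemma A.1, $1+Q\asymp R$, and the first two $\nu$-derivatives of $Q$ are $O(R\Lambda^2)$.

### 4.1 An affine layer

Consider (3) with any $\beta$ and with $X_2\sim t_{\nu_2}$, where $\nu_2$ is either trained or fixed in $(0,\infty]$. Every point with $\nu<\min(2,\nu_2)$ is regular. Indeed,

$$A_\pm=\pm(a-\beta e^{\sigma_1}),\qquad B=\mu_2-\beta\mu_1+e^{\sigma_2}X_2,$$

which gives conditions 1 and 3. Up to a constant,

$$\ell_0=\log p_\nu(X_1)-\log p_{\nu_*}(Y_1)+\log p_{\nu_2}(X_2)-\sigma_1-\sigma_2 .$$

The $j$th derivative of a Student-t log density is $O((1+|y|)^{-j})$, and $1+|Y_1|\asymp R$. The first two terms therefore have norm bounded by a constant times a power of $\Lambda$. Condition 2 follows with $\Gamma=CU_2^{-1/\nu'}$, where $U_2$ is the uniform variable generating $|X_2|$ and $\nu_\circ<\nu'<\nu_2$.

For the Cauchy–Gaussian target in the affine model, Corollary 3.6 gives lifetime exponent $1/2$. Here the amplification in (4) can be computed exactly. The identity $\mathbb E\log|X_1-x|=\frac12\log(1+x^2)$ for a Cauchy variable yields

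$$\mathbb E\log|1-\eta X_1^2|=\log(1+\eta)>0\qquad\text{for every }\eta>0 .$$

### 4.2 A neural autoregressive layer

Liang et al. use inverse autoregressive flows with ELU activations. Keep $Y_1$ as in (3) and let

$$Y_2=\mu_2+\sum_{j=1}^k v_j\,\mathrm{ELU}(w_jX_1+c_j)+e^{h_\theta(X_1)}X_2,$$

where $k\ge1$ and $h_\theta$ is a one-hidden-layer tanh network. Every point with $\nu<\min(2,\nu_2)$ and no vanishing input weight is regular. The slopes are

$$A_s=\sum_{j:\,sw_j>0}v_j|w_j|-s\beta e^{\sigma_1},\qquad s=\pm1 .$$

Those that do not vanish identically have linearly independent gradients, which gives condition 1. After its linear asymptote is subtracted, each hidden unit is bounded, and its first two derivatives decay exponentially in $Q$. Conditions 2 and 3 follow as before.

## 5 Conclusion

ATAF represents the target (2) for every $\nu_*$, but plain SGD cannot converge to a regular solution when $\nu_*<3/2$. The constant is sharp, and winsorization removes the obstruction in the affine model. Our positive results are limited to that model, and the boundary cases $\nu_*=3/2$ and $\gamma=\gamma_c$ remain open. The barrier does not cover the estimator of Roeder et al. (2017), whose noise vanishes at the exact solution. Nor does it cover Adam, which Liang et al. use and which limits the length of each step.

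## A Proofs

We write $\alpha=\nu/2$, so that $\mathbb P(R^2>x)=x^{-\alpha}$ for $x\ge1$. Positive constants $c,C$ may change between lines and never depend on the step size. Matrices carry the operator norm.

### A.1 Student-t estimates

**Lemma A.1.** *Locally uniformly in $\nu>0$, we have $1+Q\asymp R$ and $|\partial_\nu^jQ|\le CR\Lambda^j$ for $j=1,2$.*

*Proof.* We have $\mathbb P(|t_\nu|>x)=x^{-\nu}h(\nu,1/x)$, with $h$ smooth and positive up to $1/x=0$. The implicit function theorem gives $Q=R\,\psi(\nu,1/R)$, where $\psi$ is smooth on $(0,\infty)\times[0,1]$ and $\psi(\nu,0)>0$. Both claims follow from this formula. ∎

**Lemma A.2.** *Let $T$ be the average of $b$ independent copies of $Q^2$. Let $\alpha$ range over a compact subset of $(\kappa,1)$, where $\kappa>0$. If $\varphi$ is continuous and $|\varphi(u)|\le C\min(u,u^\kappa)$, then uniformly in $\alpha$,*

$$\eta^{-\alpha}\,\mathbb E\varphi(\eta T)\to k\int_0^\infty\varphi(u)u^{-1-\alpha}\,du\qquad(\eta\to0),$$

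*where $k=k(\alpha,b)>0$ is continuous. For $\varphi(u)=|1-u|^\kappa-1$, the limit has the sign of $\kappa-(\nu-1)$.*

*Proof.* A single large summand determines the tail of $T$, so $\mathbb P(T>x)\sim(k/\alpha)x^{-\alpha}$ uniformly in $\alpha$. Hence $\eta^{-\alpha}\mathbb P(\eta T>u)$ converges to $(k/\alpha)u^{-\alpha}$ and is at most $Cu^{-\alpha}$. The convergence handles $u\in[\delta,1/\delta]$. The bound shows that the remaining values contribute $O(\delta^{1-\alpha}+\delta^{\alpha-\kappa})$.

For the sign, integrate by parts and substitute $u\mapsto1/u$ on $(1,\infty)$. This inversion is familiar from power-function computations for stable processes (Bogdan et al., 2003). It gives

$$\int_0^\infty\frac{|1-u|^\kappa-1}{u^{1+\alpha}}\,du=\frac\kappa\alpha\int_0^1(1-u)^{\kappa-1}\big(u^{\alpha-\kappa-1}-u^{-\alpha}\big)\,du .$$

The last integrand has the sign of $\kappa+1-2\alpha$. ∎

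We will also use the following consequence of Markov's inequality. For identically distributed $Z_i\ge0$ and $0<\omega\le1$,

$$\mathbb P\Big(\sum_{i\le n}Z_i>x\Big)\le n\,\mathbb E\min(1,Z_1/x)\le n\,x^{-\omega}\,\mathbb EZ_1^\omega.\tag{5}$$

### A.2 Instability

Fix a regular point $\theta_\circ$. We may assume $r\le2$. Choose $\kappa,\kappa'$, a small $\epsilon\in(0,1/8)$, and a closed ball $\mathcal B$ around $\theta_\circ$ on which Assumption 3.1 holds and

$$(\nu-1)_+<\kappa<\kappa'<\nu/2<1,\qquad \nu<(1-2\epsilon)r .$$

Start SGD at $\theta_0$ in the concentric ball of half the radius, with step sizes in $[\eta/2,\eta]$. All estimates are uniform in these choices and hold for small $\eta$. Put

$$L=\log(1/\eta),\qquad \rho=\eta^{\epsilon/2},\qquad J_s=DA_s,\qquad H_s=J_s(\theta_0)^\top J_s(\theta_0).$$

Increase $m$ by two to absorb the logarithms in Lemma A.1. Expanding the square in $\ell$ gives

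$$g=Q^2J_S^\top A_S+Q\,\partial_\nu Q\,|A_S|^2e_\nu+QJ_S^\top B+O(|A|RM+M^2),\tag{6}$$

where $e_\nu$ is the coordinate vector of $\nu$. The first two terms are orthogonal, so

$$Q^2|J_S^\top A_S|-C(RM+M^2)\le|g|\le C(|A|R^2\Lambda+RM+M^2).\tag{7}$$

We only use these bounds when $|\theta-\theta_0|\le\rho$ and $\Lambda\le L^2$. In that range $R$ changes by a factor $1+o(1)$. For the rest of this subsection we therefore evaluate $R$ and $\alpha$ at $\theta_0$. We write $Q_0$ for $Q$ at $\theta_0$.

If also $|A(\theta_0)|\le\rho$ and $|\theta'-\theta_0|\le\rho$, then

$$|g(\theta,\xi)-g(\theta',\xi)-Q_0^2H_S(\theta-\theta')|\le C(\rho R^2\Lambda^2+RM+M^2)\,|\theta-\theta'|.\tag{8}$$

Indeed, $A$ and $J-J(\theta_0)$ are $O(\rho)$, and $Q^2-Q_0^2=O(\rho\Lambda R^2)$. So the Hessian of $\frac12Q^2|A_S|^2$ is $Q_0^2H_S+O(\rho R^2\Lambda^2)$. The rest of $\ell$ has norm $O(RM+M^2)$.

The first lemma turns a moderately large slope into a long step.

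**Lemma A.3.** *Let $n=\lfloor\eta^{-\alpha(1-4\epsilon)}\rfloor$.*

*(a) With probability $1-o(1)$, $|\theta_t-\theta_0|\le\eta^{2\epsilon}$ for all $t\le n$.*

*(b) If $|A(\theta_0)|\ge\eta^\epsilon$, then with probability at least $\eta^{6\epsilon}$ one of the first $n$ steps has length at least $L$.*

*Proof.* Let $E_t$ be the event that the samples used before step $t$ satisfy $\eta\sum(R^2+M^2)\le\eta^{3\epsilon}$ and $\max\Lambda\le L^2$. Apply (5) with $\omega=\alpha(1-\epsilon/2)$, and note that $\mathbb P(\Lambda>L^2)=e^{1-L^2}$. This gives $\mathbb P(E_n)\to1$. On $E_t$, (7) and induction bound the distance travelled by $CL^2\eta^{3\epsilon}\le\eta^{2\epsilon}$, proving (a).

For (b), on $E_t$ we have $|A(\theta_t)|\ge\eta^\epsilon/2$. Since $J^\top A=J_+^\top A_++J_-^\top A_-$, some sign $s$, determined by the past, satisfies $|J_s^\top A_s|\ge c\eta^\epsilon$ at $\theta_t$. Let $D_t$ be the event that, in step $t$:

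- the first sample has $S=s$, $\Gamma\le C$ and $1\le\eta^{1+2\epsilon}R^2\le2$;
- all other samples have $R+\Gamma\le C$.

Its conditional probability is at least $c\eta^{\alpha(1+2\epsilon)}$. On $E_t\cap D_t$, (7) shows that step $t$ has length at least $c\eta^{-\epsilon}\ge L$. These events are disjoint, because $D_t$ excludes $E_{t+1}$. Their total probability is at least $cn\eta^{\alpha(1+2\epsilon)}\ge c\eta^{6\alpha\epsilon}\ge\eta^{6\epsilon}$. ∎

Call an iterate a *hit* if it lies within $\rho$ of $\theta_0$ and has $|A|\ge\eta^\epsilon$.

**Lemma A.4.** *With probability at least $\eta^{\kappa/2+\epsilon}$, a hit occurs within $CL\eta^{-\alpha}$ steps.*

*Proof.* We may assume $|A(\theta_0)|<\eta^\epsilon$. We will couple two runs that differ in one sample, and show that a fractional moment of their difference grows until one of them has a hit.

*Step 1: good rounds.* A round consists of $n=\lceil h\eta^{-\alpha}\rceil$ consecutive steps. Call it *good* if its samples satisfy

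$$\eta\sum R_i^2\le K,\qquad \eta\sum M_i^2\le\eta^{2\epsilon},\qquad\max\Lambda_i\le L^2,\qquad\eta^2\sum\nolimits'R_i^2R_j^2\le\eta^\epsilon .\tag{9}$$

The last sum is over distinct samples in the same batch. We will fix $h$ first and then $K$.

By (5), the first condition fails with probability at most $ChK^{-\alpha}$. The others fail with probability $o(1)$: use $\omega=r/2$ for the second and $\omega=3\alpha/4$ for the fourth.

As long as (9) holds and no hit has occurred, (7) and Cauchy–Schwarz bound the distance travelled per round by $CL^2\eta^\epsilon$. Over $O(L)$ good rounds, the run therefore stays within $o(\rho)$ of $\theta_0$, up to and including its first hit.

*Step 2: linear amplification.* Let $P$ be the orthogonal projection onto $\mathcal V=\operatorname{range}(H_++H_-)$, and put $P^\perp=I-P$. For a round, let

$$\Pi=\prod\big(I-(\eta_t/b)Q_0^2H_S\big),$$

with one factor for each sample, applied in chronological order. Each factor preserves $\mathcal V$ and fixes $\mathcal V^\perp$ pointwise.

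For a unit vector $v\in\mathcal V$, put $c_s=|H_sv|\le C$. Constant rank gives $c_++c_-\ge c$. The triangle inequality gives $|(I-uH_s)v|\ge|1-uc_s|$ for $u\ge0$. Since $\kappa>\nu-1$, Lemma A.2 for a single sample yields

$$\mathbb E\big|(I-(\eta_t/b)Q_0^2H_S)v\big|^\kappa\ge1+c\sum_s(\eta c_s)^\alpha\ge1+c\eta^\alpha .$$

By independence, we can fix $h\ge3$ so that $\mathbb E|\Pi v|^\kappa\ge5$.

Lemma A.2 also gives $\mathbb E|\Pi|^{\kappa'}\le(1+C\eta^\alpha)^{bn}\le e^{Ch}$. By Hölder's inequality, we can now fix $K$ so that a round is good with probability at least $3/4$ and

$$\mathbb E\big[|\Pi v|^\kappa;\ \text{good}\big]\ge4|v|^\kappa\qquad(v\in\mathcal V).\tag{10}$$

*Step 3: separating two runs.* Choose a sign $s$ with $|J_s(\theta_0)|\ge c$, and let $e$ be a top left singular vector of this matrix. Let $t_1$ be the first step whose first sample has $S=s$ and $\eta R^2\ge1$. It lies in the first round with probability at least $1-e^{-h/2}>3/4$.

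The second run $\theta'$ uses the same noise, except that $\zeta$ in this one sample is replaced by an independent copy $\zeta'$. The time $t_1$ depends only on the variables $(U,S)$, so both runs have the law of SGD.

Put $k=\lceil2L\rceil$, and let $\mathfrak p$ be the probability that either run has a hit within $(k+1)n$ steps. It suffices to show $\mathfrak p\ge2\eta^{\kappa/2+\epsilon}$, so assume $\mathfrak p\le1/4$. Let $B,B'$ be the remainders for the two versions of the altered sample. Let $\Omega_0$ be the event that:

- $t_1$ lies in the first round, and the original samples through step $t_1$ satisfy (9);
- neither run has a hit up to time $t_1+1$;
- $\Gamma(\zeta),\Gamma(\zeta')\le L$ and $|\langle e,B-B'\rangle|\ge L^{-C_1}$.

The first two requirements hold with probability at least $1/4$. The probability that they hold and the third fails is $o(1)$ for large $C_1$. To see this, note that $\Gamma(\zeta')\le L$ and $\Lambda\le L^2$ imply $|B'|\le L^{2m+1}$. By the density bound, $B'$ lies both in this ball and in a given slab of width $2L^{-C_1}$ with conditional probability $O(L^{(2m+1)(d-2)-C_1})$. Thus $\mathbb P(\Omega_0)\ge1/5$.

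The first two terms of (6) do not involve $\zeta$. Hence, on $\Omega_0$,

$$\Delta_0:=\theta_{t_1+1}-\theta'_{t_1+1}=-(\eta_{t_1}/b)\,Q\,J_s(\theta_0)^\top(B-B')+O(\sqrt\eta\,\rho L^C).$$

The main term lies in $\mathcal V$, and its length is between $\sqrt\eta L^{-C}$ and $\sqrt\eta L^C$. Define

$$V(\Delta)=|P\Delta|^\kappa-|P^\perp\Delta|^\kappa .$$

Then $V(\Delta_0)\ge\eta^{\kappa/2}L^{-C}$ and $|\Delta_0|=o(\rho)$ on $\Omega_0$.

*Step 4: growth.* Run $k$ fresh rounds from time $t_1+1$, and let $\Delta_j$ be the difference of the runs after $j$ of them. Let $\Omega_j\subset\Omega_0$ be the event that these $j$ rounds are good and contain no hit. On $\Omega_{j+1}$,

$$\Delta_{j+1}=\Pi\Delta_j+o(1)|\Delta_j|.\tag{11}$$

Indeed, by (8) and (9) the relative linearization errors in a round sum to $O(\rho L^4+\eta^\epsilon)$. Replacing sums within batches by products costs a further $O(\eta^\epsilon)$. All partial products have norm at most $e^{CK}$, so (11) follows by telescoping.

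For round $j+1$, put

$$Z=\mathbf 1_{\rm good}\big(|\Pi P\Delta_j|^\kappa-|P^\perp\Delta_j|^\kappa-|\Delta_j|^\kappa\big).$$

By (10) and subadditivity of $x\mapsto x^\kappa$, its conditional mean is at least

$$3|P\Delta_j|^\kappa-2|P^\perp\Delta_j|^\kappa\ge2V(\Delta_j).$$

On $\Omega_{j+1}$, (11) gives $Z\le V(\Delta_{j+1})$. On all of $\Omega_j$ we have $Z\le(2\rho e^{CK})^\kappa\le1$. Thus $v_j=\mathbb E[V(\Delta_j);\Omega_j]$ satisfies

$$2v_j\le v_{j+1}+\mathbb P(\Omega_j,\ \text{round }j+1\text{ contains a hit}).$$

The events on the right are disjoint, and $|v_k|\le1$. Iterating gives $v_0\le2^{-k}+\mathfrak p\le\eta+\mathfrak p$. Since $v_0\ge\eta^{\kappa/2}L^{-C}/5$, the lemma follows. ∎

*Proof of Proposition 3.2.* Start in the ball concentric with $\mathcal B$ of a quarter of its radius. Apply Lemma A.4, and then apply Lemma A.3(b) from the first hit. With probability at least $\eta^{\kappa/2+7\epsilon}$, a step of length at least $L$ occurs within $CL\eta^{-\max_{\mathcal B}\nu/2}$ steps. Take $\kappa$ close to $(\nu_\circ-1)_+$, and take $\epsilon$ and $\mathcal B$ small. ∎

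*Proof of Theorem 3.3.* Choose $\delta$ with $\chi(\bar\nu)+2\delta<p$, and cover $\Theta$ by finitely many neighbourhoods from Proposition 3.2. Put

$$N(\eta)=\lceil\eta^{-\bar\nu/2-\delta}\rceil,\qquad u(\eta)=\eta^{(\bar\nu-1)_+/2+\delta}.$$

For small $\eta$ we have $\log(1/\eta)>\operatorname{diam}\Theta$. So any block of $N(\eta)$ steps with sizes in $[\eta/2,\eta]$ contains an iterate outside $\Theta$ with conditional probability at least $u(\eta)$. Part (b) follows, since $N(\eta)/u(\eta)\le\eta^{-p}$.

For (a), let $n_j$ count the steps with $\eta_t\in(2^{-j-1},2^{-j}]$. These steps are consecutive, and contain $\lfloor n_j/N(2^{-j})\rfloor$ disjoint blocks. The sum of the lower bounds $u$ over all blocks is at least

$$\sum_jn_j2^{-jp}-\sum_ju(2^{-j})=\infty,$$

where the sums run over large $j$. The conditional Borel–Cantelli lemma gives (a). ∎

### A.3 The affine model

**Lemma A.5.** *In the affine model:*

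*(a) $q_\theta\to\pi$ weakly only if $\theta\to\theta_*$.*

*(b) $F_\infty>0$, and $\{F\le k\}$ is compact for $k<F_\infty$.*

*(c) The only critical point of $F$ is $\phi_*$, and the Hessian there is positive definite.*

*Proof.* Suppose that a sequence of laws of $Y_1$ has an absolutely continuous weak limit. The medians $\mu_1$ are then bounded. No subsequence has $\nu\to0$, because the density of $\log|Y_1-\mu_1|$ would tend uniformly to zero. By convergence of types, along a subsequence $\nu$ converges in $(0,\infty]$ and $(\mu_1,\sigma_1)$ converges in $\mathbb R^2$. If $\nu\to\infty$, the limit law is Gaussian.

For (a), this shows $(\nu,\mu_1,\sigma_1)\to(\nu_*,0,0)$. Tightness of $Y_2$ bounds $a$, $\mu_2$ and $e^{\sigma_2}$, and the joint limit identifies them. For (b), use the same observation together with lower semicontinuity of KL and weak compactness of its sublevel sets. The second coordinate contributes $\frac12(\mu_2^2+e^{2\sigma_2}-1)-\sigma_2$ to $F$. This is coercive and has its only critical point at zero.

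For (c), let $q_1$ be the density of $Y_1$ at a critical point. The function $-(\log p_{\nu_*})'$ is odd and positive on $(0,\infty)$, and $q_1$ is symmetric and strictly unimodal about $\mu_1$. So $\partial_{\mu_1}F$ has the sign of $\mu_1$, and $\mu_1=0$.

Put $x=(\nu e^{2\sigma_1}+y^2)^{-1}$ and $h=\log(q_1/p_{\nu_*})-\mathrm{KL}(q_1\|p_{\nu_*})$. The constants and the scores for $\nu$ and $\sigma_1$ span the same space as $1,x,\log x$. Criticality makes $h$ orthogonal to this space in $L^2(q_1)$.

Suppose $h$ is not constant. As a function of $y^2$, its derivative has at most one zero, so $h$ changes sign at most twice. Some element of the span has exactly the same sign changes: a constant, an affine function of $x$, or $\log x$ minus one of its chords. This contradicts orthogonality, so $q_1=p_{\nu_*}$.

Finally, the Hessian at $\phi_*$ is the Fisher information, and the five scores are linearly independent. ∎

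*Proof of Corollary 3.4.* The regular points with $\nu<3/2$ form an open set. Cover it by the interiors of countably many compact subsets, and apply Theorem 3.3(a) with $p=1$. The second claim follows from Section 4.1 and Lemma A.5(a). ∎

In the affine model, $\ell=\frac12a^2Q^2+aSQB+\ell_1(\phi,\xi)$, where $B=\mu_2+e^{\sigma_2}X_2$ and $\mathbb E\ell_1=F$. By Section 4.1, uniformly for $\phi$ in compact sets,

$$g_a=aQ^2+SQB,\qquad g_\phi=\nabla\ell_1+\Xi,\qquad|\Xi|\le C(a^2R^2+|a|R)M,\qquad\|\ell_1\|\le CM^2 .\tag{12}$$

Here $M=\Lambda^m(1+|X_2|)$ has all moments, and $\mathbb E\nabla\ell_1=\nabla F$. We write $\mathbb E_t$ for expectation given the past.

*Proof of Theorem 3.5.* For small $\delta$ we can choose $0<\kappa<\nu_*-\delta-1$ and a small $\epsilon>0$ with

$$(\nu_*-\delta)/2+\kappa(1/2-\epsilon)\ge p .$$

We also require $\nu_*+\delta<2$, and that $F$ be strongly convex on $\{|\phi-\phi_*|\le\delta\}$. Let $\tau$ be the first time that $|a_t|>\eta_t^\epsilon$ or $|\phi_t-\phi_*|>\delta$. Fix $t<\tau$, write $\eta=\eta_t$, and evaluate $\alpha$ at $\theta_t$.

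*The leakage coefficient.* Put $y=a_t/\sqrt\eta$ and $u=\eta T$, with $T$ as in Lemma A.2. Then

$$y':=a_{t+1}/\sqrt\eta=(1-u)y+Z,$$

where, given the values of $Q$ in the batch, $Z$ has mean zero and variance at most $Cu$.

The function $f(y)=(1+y^2)^{\kappa/2}$ is $\kappa$-Hölder and has bounded second derivative. Hence $Z$ changes the conditional mean of $f(y')$ by at most $C\min(u,u^{\kappa/2})$. The expectation of this bound is $O(\eta^\alpha)$.

The ratio $f((1-u)y)/f(y)$ lies between $1$ and $|1-u|^\kappa$. As $|y|\to\infty$, it tends to $|1-u|^\kappa$ locally uniformly in $u$. Since $\kappa<\nu-1$, Lemma A.2 shows that its mean is at most $1-c\eta^\alpha$ for $|y|\ge C$. For all $y$, its mean is at most $1+C\eta^\alpha$. Therefore

$$\mathbb E_tf(y')\le(1-c\eta^\alpha)f(y)+C\eta^\alpha .$$

Put $W_t=\eta_t^{-\epsilon\kappa}(\eta_t+a_t^2)^{\kappa/2}$. Our schedules satisfy $1\le\eta_t/\eta_{t+1}\le1+\eta_t$, and $\eta=o(\eta^\alpha)$. It follows that

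$$\mathbb E_tW_{t+1}\le(1-c\eta^\alpha)W_t+C\eta^p .\tag{13}$$

*The other parameters.* Put $G_t=\min(|\phi_t-\phi_*|^2,\delta^2)$, which is a bounded Lipschitz function of $\phi_t$. Strong convexity and (12) give

$$\mathbb E_tG_{t+1}\le(1-c\eta)G_t+C\eta^2+C\,\mathbb E_t\min(1,\eta|\Xi|).$$

Take $\omega=\alpha-\epsilon\kappa/2$, so that $2\omega\ge\kappa$. Both $\mathbb E(R^2M)^\omega$ and $\mathbb E(RM)$ are bounded, the latter because $\nu\ge\nu_*-\delta>1$. Also $|a_t|\le1$ and $|a_t|^\kappa\le\eta^{\epsilon\kappa}W_t$. Hence

$$\mathbb E_t\min(1,\eta|\Xi|)\le C(\eta a_t^2)^\omega+C\eta|a_t|\le C(\eta^{\alpha+\epsilon\kappa/2}+\eta)W_t=o(\eta^\alpha)W_t .$$

The contraction in (13) absorbs this term. So $V_t=W_t+G_t$ satisfies

$$\mathbb E_tV_{t+1}\le(1-c\eta_t)V_t+C\eta_t^p\qquad(t<\tau).$$

We have $V_\tau\ge\delta^2$ and $V_0\le|\phi_0-\phi_*|^2+2\eta_0^{\kappa(1/2-\epsilon)}$. Optional stopping gives the stated bound for $\mathbb P(\tau\le n)$, which proves the first claim.

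For the second, we use the theorem of Robbins and Siegmund (1971): if nonnegative adapted sequences satisfy $\mathbb E_tV_{t+1}\le V_t-u_t+w_t$ and $\sum w_t<\infty$, then almost surely $V_t$ converges and $\sum u_t<\infty$. Apply it to the stopped process. On $\{\tau=\infty\}$, $V_t$ converges and $\sum\eta_tV_t<\infty$. Since $\sum\eta_t=\infty$, the limit is zero. ∎

*Proof of Corollary 3.6.* The upper bound follows from Theorem 3.3(b), continuity of $\chi$, and Markov's inequality. The lower bound follows from Theorem 3.5 if $\nu_*>1$, and from Lemma A.3(a) if $\nu_*\le1$. ∎

*Proof of Theorem 3.8.* Fix $k\in(F(\phi_0),F_\infty)$. Constants are uniform on the compact set $\{F\le k\}$. For a small $\epsilon>0$ chosen below, let $\tau$ be the first time that $|a_t|>\eta_t^\epsilon$ or $F(\phi_t)>k$. Take $t_0$ large and $t<\tau$.

*The leakage coefficient.* Averaging the clipped value of $g_a$ over $S$ gives

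$$\tfrac12\big[\operatorname{clip}(QB+aQ^2)-\operatorname{clip}(QB-aQ^2)\big].$$

Its product with $a$ is nonnegative. It equals $aQ^2$ when $1\le Q\le2$ and $|X_2|\le1$. Hence

$$\mathbb E_ta_{t+1}^2\le(1-c\eta_t)a_t^2+\eta_t^2\lambda_t^2,$$

with $c$ independent of $\epsilon$. Choose $\epsilon$ so that $2\epsilon\le c$ and $\gamma(2-2\epsilon)>1$. Since $(\eta_t/\eta_{t+1})^{2\epsilon}\le1+2\epsilon\eta_t$, the process $W_t=\eta_t^{-2\epsilon}a_t^2$ satisfies

$$\mathbb E_tW_{t+1}\le W_t+2\eta_t^{2-2\epsilon}\lambda_t^2 .$$

By optional stopping, $\mathbb P(\tau<\infty,\ |a_\tau|>\eta_\tau^\epsilon)\to0$ as $t_0\to\infty$.

*The other parameters.* Fix $\omega\in(0,1)$ below the minimum of $\nu/2$ on $\{F\le k\}$. By (12),

$$|\mathbb E_t\operatorname{clip}(g_\phi)-\nabla F(\phi_t)|\le C\,\mathbb E_t\min(\lambda_t,|\Xi|)+\lambda_t^{-1}\mathbb E_t|\nabla\ell_1|^2\le C(\lambda_t\eta_t^{\epsilon\omega}+\lambda_t^{-1}).$$

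Each step has length $O(\eta_t\lambda_t)$, so Taylor's formula gives

$$F(\phi_{t+1})\le F(\phi_t)-\eta_t\big(|\nabla F(\phi_t)|^2-\delta_t\big)+N_{t+1}-N_t .$$

Here $\delta_t=C(\lambda_t\eta_t^{\epsilon\omega}+\lambda_t^{-1}+\eta_t\lambda_t^2)$ tends to zero as $t+t_0\to\infty$. The process $N$ is a martingale started at zero and stopped at $\tau$, with increments $O(\eta_t\lambda_t)$. Since $\gamma>1/2$, it converges almost surely, and $\sup_t|N_t|\to0$ in probability as $t_0\to\infty$.

For $0<x<k$, Lemma A.5 gives $|\nabla F|^2\ge c_x>0$ on $\{x\le F\le k\}$. Once $\delta_t\le c_x/2$, every step taken from this set lowers $F(\phi_t)-N_t$ by at least $c_x\eta_t/2$. An excursion of $F(\phi_t)$ above $x$ therefore overshoots $x$ by at most the change in one step plus the oscillation of $N$ during the excursion.

Taking $x\in(F(\phi_0),k)$, and using the bound on the leakage coefficient, shows that $\mathbb P(\tau=\infty)\to1$. On $\{\tau=\infty\}$, take $x$ arbitrarily small. Every excursion above $x$ ends, because $\sum\eta_t=\infty$ and $N$ converges, and the overshoots tend to zero. Thus $F(\phi_t)\to0$, and compactness gives $\phi_t\to\phi_*$. Finally, $|a_t|\le\eta_t^\epsilon\to0$. ∎
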